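# The price of one bandwidth per response in kernel regression with functional covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

With a common bandwidth, the bias of kernel regression for a $b$-Hölder vector-valued regression function is $O(h^b)$, whatever the number $q$ of responses. We ask what happens to this bound when each response has its own bandwidth. We treat the Epanechnikov kernel at a fixed point, for a log-concave (for instance Gaussian) covariate in a Hilbert space.

For bandwidths in $[h/2,h]$, under a doubling condition on a local dimension $D\ge4$, the maximal bias has exact order $h^b$, $h^b\{1+\log(q\wedge D)\}$ or $h^b(q\wedge D)^{1/2-b}$, according as $b>1/2$, $b=1/2$ or $b<1/2$. For a Brownian covariate and infinitely many responses, consistency at a typical point for all admissible bandwidths holds exactly when $b>1/3$. Without the doubling condition, Lipschitz functions lose at most a factor $\log\log\log n$ over bandwidths whose balls have probability at least $1/n$, and a Gaussian design attains this factor. The main tool is a dimension-free transport inequality between the kernel-weighted laws at two bandwidths.

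**Keywords:** Functional covariates; Multivariate response; Uniformity in bandwidth; Log-concave measures; Wasserstein distance; Rademacher–Menshov inequality

## 1 Introduction

Consider the Tecator data, in which the fat, water and protein contents of meat are to be predicted from an absorbance spectrum. The MRD estimator of Omar and Wang (2017) smooths each of the three contents with its own bandwidth. Suppose now that the laboratory reports several hundred constituents, or the coefficients of a whole curve. Reducing a bandwidth can only improve the usual bias bound for that component. It therefore seems safe to bound the bias of the vector through the largest bandwidth. We show that this is false in general, and we find the size of the loss.

For a common bandwidth the question does not arise. The scalar theory is set out in Ferraty and Vieu (2006), and Mas (2012) gives lower bounds. Ferraty et al. (2011), Lian (2012) and Chowdhury and Chaudhuri (2020) obtain a bias of order $h^b$ for responses in Hilbert or Banach spaces. Data-driven bandwidths are commonly justified by bounds that are uniform in the bandwidth; see Einmahl and Mason (2005) and, for functional covariates, Kara-Zaitri et al. (2017). Xiang et al. (2013) and Omar and Wang (2017) use one bandwidth per response, with the number $q$ of responses fixed.

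Applying the scalar bound to each component costs a factor $\sqrt q$. In high dimension this cannot be improved if smoothness is assumed only at the target point (Remark 4.2). We know of no earlier sharp result on the dependence on $q$.

We study this dependence for the Epanechnikov kernel and log-concave covariates in a Hilbert space. For regular designs we find its exact order, which changes at Hölder exponent $1/2$ (Theorem 3.2). For arbitrary log-concave designs the critical exponent moves to $1$. With infinitely many responses, the bias can then diverge even for a Gaussian covariate and a linear regression function (Theorem 3.3).

The reason is that the local average, viewed as a function of the bandwidth, can behave like the partial sums of an orthogonal series. Choosing a bandwidth for each coordinate amounts to taking the maximal partial sum. Our chaining argument and our use of the Hilbert matrix come from the classical Rademacher–Menshov theory (see Kashin and Saakyan, 1989).

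The link with regression is the transport inequality of Lemma 3.5. Its proof follows the displacement convexity method of McCann (1997) and retains the remainder, as in the transport inequalities of Otto and Villani (2000) and Cordero-Erausquelin (2002). Klartag and Lehec (2025) prove Wasserstein bounds for a different family, the exponential tilts of a log-concave law.

Section 2 defines the estimator. Section 3 states the results and proves the upper bounds. Section 4 constructs the examples that give the lower bounds, and Section 5 concludes.

## 2 Model and Estimation

Let $(\mathcal X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathcal X,Y)$, where
$$Y=r(\mathcal X)+\varepsilon,\qquad E[\varepsilon\mid\mathcal X]=0.$$
The covariate has law $\mu$ on a separable Hilbert space. Semi-metrics based on $L^2$ distances between derivatives are covered by taking the derivative as the covariate. The response lies in Euclidean $\mathbb R^q$, or in $\ell_2$ when $q=\infty$.

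Fix a point $x$ and put $d(z)=\|z-x\|$. Let $K(t)=(1-t^2)_+$, the kernel in the simulations of Omar and Wang (2017). For $H=(h_l)\in[h_-,h_+]^q$, where $0<h_-<h_+$, the MRD estimator of $r(x)$ and its population version have components
$$\hat r_{H,l}=\frac{\sum_iK(d(\mathcal X_i)/h_l)\,Y_{il}}{\sum_iK(d(\mathcal X_i)/h_l)},\qquad 
\bar r_{H,l}=\frac{E[K(d(\mathcal X)/h_l)\,r_l(\mathcal X)]}{EK(d(\mathcal X)/h_l)},$$
with $0/0=0$. We call $\bar r_H-r(x)$ the bias.

Define the small ball probability and the local dimension by
$$\phi(h)=P(d(\mathcal X)\le h),\qquad D(h)=\frac{\phi(h)}{EK(d(\mathcal X)/h)}\ge1.$$
For a locally uniform design in $\mathbb R^p$, $D(h)=1+p/2$. The customary hypothesis $EK\asymp\phi$ says that $D$ is bounded. It fails for Brownian motion, and we do not impose it.

## 3 Asymptotic properties

We use the following hypotheses.

**(H1)** The law $\mu$ is log-concave, that is, $\mu((1-t)A+tA')\ge\mu(A)^{1-t}\mu(A')^t$ for open sets $A,A'$ and $0<t<1$. Also $\phi(h)>0$ for all $h>0$.

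**(H2)** For some $M>0$, $\|r(x)\|\le M$ and $E(\|Y\|^2\mid\mathcal X)\le M^2$ on $\{d(\mathcal X)\le h_+\}$.

**(H3)** $\|r(z)-r(z')\|\le\|z-z'\|^b$ for all $z,z'$, where $0<b\le1$.

Every Gaussian law satisfies (H1) at every point of its support (Borell, 1974). The maximal bias is
$$B_q(h_-,h_+)=\sup\big\{\|\bar r_H-r(x)\|:\ r\text{ satisfies (H3)},\ H\in[h_-,h_+]^q\big\}.$$
For $k\ge1$ put
$$\Lambda_\alpha(k)=\begin{cases}1,&\alpha>1/2,\\ 1+\log k,&\alpha=1/2,\\ k^{1/2-\alpha},&0<\alpha<1/2.\end{cases}$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $b$.

The first theorem reduces the problem to the bias. It holds for all $H$ at once, so it covers data-driven bandwidths.

**Theorem 3.1** *Under (H1)–(H3) there is a random variable $\eta\ge0$ with $E\eta^2\le C/(n\phi(h_-))$ such that, on $\{\eta\le1/4\}$ and for all $H\in[h_-,h_+]^q$,*
$$\tfrac12\|\bar r_H-r(x)\|-4M\eta\ \le\ \|\hat r_H-r(x)\|\ \le\ \tfrac32\|\bar r_H-r(x)\|+4M\eta.$$

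**Theorem 3.2** *Assume (H1), $D(h)\ge4$, and $D(h/2)\le A\,D(h)$ for some $A\ge1$. Then, for $1\le q\le\infty$,*
$$c\,h^b\Lambda_b(q\wedge D(h))\ \le\ B_q(h/2,h)\ \le\ C_A\,h^b\Lambda_b(q\wedge D(h)),$$
*where $C_A$ depends only on $A$ and $b$.*

**Theorem 3.3**

*(i) Under (H1), $B_q(h_-,h_+)\le Ch_+^b\Lambda_{b/2}(q)$. If $b>1/2$, then $q$ may be replaced on the right by $q\wedge\{1+\log(1+R)\}$, where $R=\log(\phi(h_+)/\phi(h_-))$.*

*For the next two parts, let $\mathcal X=(e^{-j}\zeta_j)_{j\ge1}\in\ell_2$, where the $\zeta_j$ are independent standard normal variables.*

*(ii) Let $x=(1/j)_{j\ge1}$. There are $h_n\to0$ such that, for all large $n$ and all $q$, we have $n\phi(h_n/2)\ge\sqrt n$ and*
$$B_q(h_n/2,h_n)\ge c\,h_n^b\,\Lambda_{b/2}(q\wedge\log\log n).$$

*(iii) Let $x=(j^{-1/2}/\log(j+8))_{j\ge1}$ and $q=\infty$. There are a bounded linear operator $r$, numbers $t_k\to0$ and vectors $H_k\in[t_k/2,t_k]^\infty$ such that $\|\bar r_{H_k}-r(x)\|\to\infty$.*

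If $n\phi(h_-)\ge1$, then $R\le\log n$. Hence, for $q=\infty$, the worst loss over log-concave designs has exact order $\log\log\log n$ when $b=1$, and $(\log\log n)^{(1-b)/2}$ when $1/2<b<1$.

**Corollary 3.4** *Assume (H1), $q=\infty$, and $-\log\phi(h)\asymp h^{-\kappa}$ as $h\to0$, where $\kappa>0$.*

*(i) Let $b>\kappa/(2\kappa+2)$. Under (H2) and (H3), $\sup_H\|\hat r_H-r(x)\|\to0$ in probability whenever $h_+\to0$ and $n\phi(h_-)\to\infty$.*

*(ii) Let $b\le\kappa/(2\kappa+2)$. There are a fixed $r$ satisfying (H3), numbers $h_n\to0$ with $n\phi(h_n/2)\ge\sqrt n$ for large $n$, and nonrandom $H_n\in[h_n/2,h_n]^\infty$ with the following property. Under (H2), $\|\hat r_{H_n}-r(x)\|$ is bounded away from zero in probability. It tends to infinity in probability if $b<\kappa/(2\kappa+2)$.*

A centred Gaussian law with covariance eigenvalues of order $j^{-p}$, $p>1$, has $\kappa=2/(p-1)$ at $x=0$ (see Mas, 2012). The same exponent then holds at $\mu$-almost every $x$ (Dereich and Lifshits, 2005). For Brownian motion in $L^2[0,1]$ we have $\kappa=2$, and the threshold is $1/3$.

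### 3.1 Preliminaries and the stochastic term

We work with squared bandwidths. Put $u_\pm=h_\pm^2$ and, for $u>0$,
$$F(u)=\phi(\sqrt u),\qquad S(u)=\int(u-d^2)_+\,d\mu=\int_0^uF(s)\,ds,\qquad\Phi=\log S,\qquad\lambda=F/S.$$
Thus $D(h)=h^2\lambda(h^2)$. Let $\nu_u$ be the law with density $(u-d^2)_+/S(u)$ with respect to $\mu$, and let $m(u)=\int r\,d\nu_u$. Then $\bar r_{H,l}=m_l(h_l^2)$.

By (H1), $\log\phi$ is concave and nondecreasing, and hence so is $\log F$. In particular $F$ is continuous on $(0,\infty)$ and $\Phi'=\lambda$. Clearly $\lambda(u)\ge1/u$. For $0<u_0<u<u_1$ we also have
$$\frac{\log(F(u_1)/F(u))}{u_1-u}\ \le\ \lambda(u)\ \le\ \frac{1+\log(F(u)/F(u_0))}{u-u_0}.\tag{1}$$
Indeed, if $\theta$ denotes the left side, concavity gives $F(s)\le F(u)e^{-\theta(u-s)}$ for $s\le u$, and we integrate in $s$. For the right side, bound $\log F$ below by its chord on $[u_0,u]$ and use $\int_0^1e^{-yt}dt\ge1/(1+y)$ for $y\ge0$.

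**Proof of Theorem 3.1** Define
$$\xi_l(s)=\frac1n\sum_i\mathbb 1\{d(\mathcal X_i)^2\le s\}Y_{il}-E[\mathbb 1\{d(\mathcal X)^2\le s\}Y_l],\qquad U_l(u)=\frac1{S(u)}\int_0^u\xi_l(s)\,ds.$$
For $u\in[u_-,u_+]$,
$$|U_l(u)|\le U_l^*:=\frac1{S(u_-)}\int_0^{u_-}|\xi_l(s)|\,ds+\sup_{u_-\le s\le u_+}\frac{|\xi_l(s)|}{F(s)}.$$
Symmetrisation, followed by Doob's inequality with the observations ordered by distance, gives
$$\sum_lE\sup_{s\le t}\xi_l(s)^2\le16M^2F(t)/n,\qquad t\le u_+.\tag{2}$$

Log-concavity gives $\sqrt{F(s)F(u_-)}\le F((s+u_-)/2)$, so $\int_0^{u_-}\sqrt F\le2S(u_-)/\sqrt{F(u_-)}$. Together with (2) and Minkowski's inequality, this controls the first term of $U_l^*$. For the second term, apply (2) on each set $\{e^j\le F/F(u_-)<e^{j+1}\}$, $j\ge0$, and sum a geometric series. We obtain
$$E\sum_l(U_l^*)^2\le \frac{CM^2}{nF(u_-)}.$$

Define $U_0$ and $U_0^*$ in the same way for the constant response $1$, and set $\eta=\max\{U_0^*,\,M^{-1}\|(U_l^*)_{l\ge1}\|\}$. The vector $\bar r_H$ is square summable, because $|\bar r_{H,l}|\le u_+S(u_-)^{-1}\int_{d\le h_+}|r_l|\,d\mu$. On $\{\eta\le1/4\}$,
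$$\hat r_{H,l}-\bar r_{H,l}=\frac{U_l(h_l^2)-\bar r_{H,l}\,U_0(h_l^2)}{1+U_0(h_l^2)}.$$
Hence $\|\hat r_H-\bar r_H\|\le2\eta\,(2M+\|\bar r_H-r(x)\|)$, which proves the theorem. ∎

### 3.2 The bias

The upper bounds rest on three lemmas. Write $W_1(\alpha,\alpha')$ for the infimum of $E\|Z-Z'\|$ over couplings of two laws $\alpha,\alpha'$. By (H3) and Jensen's inequality,
$$\Big\|\int r\,d\alpha-\int r\,d\alpha'\Big\|\le W_1(\alpha,\alpha')^b.\tag{3}$$

Write $\mathrm{Ent}(Z)$ for the relative entropy of the law of $Z$ with respect to $\mu$. We use the following result of Ambrosio et al. (2008, Theorem 9.4.11). If $\mu$ is log-concave on a separable Hilbert space, then any two laws with bounded support and finite entropy have a coupling $(Z_0,Z_1)$ such that
$$\mathrm{Ent}((1-t)Z_0+tZ_1)\le(1-t)\,\mathrm{Ent}(Z_0)+t\,\mathrm{Ent}(Z_1),\qquad0\le t\le1.\tag{4}$$

**Lemma 3.5** *Under (H1), $\lambda$ is nonincreasing and*
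$$\int(u-d^2)\,d\nu_u\le2/\lambda(u).\tag{5}$$
*Moreover, for $0<u_0<u_1$,*
$$W_1(\nu_{u_0},\nu_{u_1})^2\le2(u_1-u_0)\Big(1-\frac{\lambda(u_1)}{\lambda(u_0)}\Big).\tag{6}$$

**Proof** Couple $Z_0\sim\nu_{u_0}$ and $Z_1\sim\nu_{u_1}$ as in (4). Put
$$Z_t=(1-t)Z_0+tZ_1,\qquad u_t=(1-t)u_0+tu_1,\qquad G_t=u_t-d(Z_t)^2,\qquad\Delta=\|Z_0-Z_1\|.$$
Since the norm is Hilbertian,
$$G_t=(1-t)G_0+tG_1+t(1-t)\Delta^2>0.$$
The variables $\log G_0$ and $\log G_1$ are integrable, because $y\log y$ is bounded on bounded intervals. Hence so is $\log G_t$.

The relative entropy of $Z_t$ with respect to $\nu_{u_t}$ is nonnegative. This gives $\Phi(u_t)\ge E\log G_t-\mathrm{Ent}(Z_t)$, with equality at $t=0$ and $t=1$. By (4),
$$\Phi(u_t)-(1-t)\Phi(u_0)-t\Phi(u_1)\ge E[\log G_t-(1-t)\log G_0-t\log G_1].\tag{7}$$
The integrand is nonnegative, so $\Phi$ is concave and $\lambda$ is nonincreasing. In particular $S(s)\le S(u)e^{-\lambda(u)(u-s)}$. The left side of (5) equals $2\int_0^uS(s)\,ds/S(u)$, so (5) follows.

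Now divide (7) by $t$ and let $t\downarrow0$. Fatou's lemma gives
$$\lambda(u_0)(u_1-u_0)-\Phi(u_1)+\Phi(u_0)\ \ge\ E\Big[\frac{\Delta^2}{G_0}+\frac{G_1}{G_0}-1-\log\frac{G_1}{G_0}\Big]\ \ge\ E\frac{\Delta^2}{G_0}.$$
The left side is at most $(\lambda(u_0)-\lambda(u_1))(u_1-u_0)$. Finally, $(E\Delta)^2\le EG_0\cdot E(\Delta^2/G_0)$, and (5) yields (6). ∎

The next lemma handles bandwidths that are very close to each other.

**Lemma 3.6** *Under (H1) and (H3), $m$ is continuously differentiable and, for $0<u_0<u_1$,*
$$\int_{u_0}^{u_1}\|m'(u)\|\,du\le\{\Phi(u_1)-\Phi(u_0)\}^{1-b}\Big\{2(u_1-u_0)\log\frac{\lambda(u_0)}{\lambda(u_1)}\Big\}^{b/2}.$$

**Proof** Let $\beta_u$ be $\mu$ conditioned on $\{d^2\le u\}$. We have
$$S(u)m(u)=\int_0^u\int_{d^2\le s}r\,d\mu\,ds,$$
and the inner integral is continuous in $s>0$. Therefore
$$m'(u)=\lambda(u)\Big(\int r\,d\beta_u-\int r\,d\nu_u\Big).\tag{8}$$

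By monotonicity, $g=-(\log\lambda)'$ exists almost everywhere and $\int_{u_0}^{u_1}g\le\log(\lambda(u_0)/\lambda(u_1))$. Fix a point $u$ where $g$ exists. For every real 1-Lipschitz function $f$, (6) shows that the derivative of $\int f\,d\nu_u$ is at most $\sqrt{2g(u)}$ in absolute value. Apply (8) to $f$ and take the supremum over $f$. Kantorovich–Rubinstein duality gives
$$W_1(\beta_u,\nu_u)\le\sqrt{2g(u)}/\lambda(u).$$

Now (3) and (8) give $\|m'\|\le\lambda^{1-b}(2g)^{b/2}$ almost everywhere. Hölder's inequality with exponents $1/(1-b)$, $2/b$ and $2/b$ completes the proof. ∎

For an interval $I$, define the coordinatewise oscillation
$$\Omega(I)=\Big(\sum_l\sup_{u,v\in I}|m_l(u)-m_l(v)|^2\Big)^{1/2}.$$
It is subadditive over adjacent intervals. Since $\|m(u_+)-r(x)\|\le h_+^b$,
$$\|\bar r_H-r(x)\|\le h_+^b+\Omega([u_-,u_+]).\tag{9}$$

**Lemma 3.7** *Assume (H1) and (H3). Suppose that $I=[u_0,u_1]\subset(0,\infty)$ satisfies*
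$$u_1-u_0\le w,\qquad\log\frac{\lambda(u_0)}{\lambda(u_1)}\le L,\qquad\Phi(u_1)-\Phi(u_0)\le T,$$
*where $1\le L\le T$. Then, with $j_*=\lceil\log_2T\rceil$,*
$$\Omega(I)\le Cw^{b/2}\sum_{j=0}^{j_*}\sqrt{2^j\wedge q}\;\big\{2^{-j}\min(1,L2^{-j})\big\}^{b/2}.\tag{10}$$

**Proof** The function
$$\theta(u)=\frac uw-\frac{\log\lambda(u)}L+\frac{\Phi(u)}T$$
is continuous and strictly increasing, and it increases by at most $3$ on $I$. At level $j$, cut $I$ into $2^j$ cells on which $\theta$ has equal increments. These partitions are nested. By (3) and (6), any $u,v$ in the closure of one such cell satisfy
$$\|m(u)-m(v)\|\le\delta_j^b,\qquad\delta_j^2=18\,w\,2^{-j}\min(1,L2^{-j}).$$

Fix points $v_l\in I$, and let $\pi_jv_l$ be the left endpoint of the level-$j$ cell containing $v_l$. Group the indices $l$ according to this cell. There are at most $2^j\wedge q$ groups. Within one group, the differences $m_l(\pi_jv_l)-m_l(\pi_{j-1}v_l)$ are coordinates of a single increment of $m$ inside a cell of level $j-1$. Hence
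$$\sum_l|m_l(\pi_jv_l)-m_l(\pi_{j-1}v_l)|^2\le(2^j\wedge q)\,\delta_{j-1}^{2b}.$$

For a cell $Q$ of level $j_*$, Minkowski's inequality, Lemma 3.6 and $L\le T\le2^{j_*}$ give
$$\Big(\sum_{l:\,v_l\in Q}|m_l(v_l)-m_l(\pi_{j_*}v_l)|^2\Big)^{1/2}\le\int_Q\|m'(u)\|\,du\le3\delta_{j_*}^b.$$
At most $2^{j_*}\wedge q$ such cells are occupied. Adding the levels bounds the norm of $(m_l(v_l)-m_l(u_0))_l$ by the right side of (10). The points $v_l$ were arbitrary, so the lemma follows. ∎

We shall use the elementary estimate
$$\sum_{j\ge0:\,2^j\le N}\sqrt{2^j\wedge q}\;2^{-j\alpha}\le C_\alpha\Lambda_\alpha(q\wedge N),\qquad\alpha>0,\quad1\le N\le\infty.\tag{11}$$

**Proof of the upper bound in Theorem 3.2** Take $I=[h^2/4,h^2]$. Then $\lambda(h^2/4)/\lambda(h^2)\le4A$, and the increment of $\Phi$ over $I$ is at most $h^2\lambda(h^2/4)\le4AD(h)$. Apply Lemma 3.7 with $w=h^2$, $L=\log(4A)$ and $T=4AD(h)$. By (11) with $\alpha=b$,
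$$\Omega([h^2/4,h^2])\le C_Ah^b\Lambda_b(q\wedge D(h)).\tag{12}$$
Now use (9). ∎

**Proof of Theorem 3.3(i)** Bound the minimum in (10) by $1$. Then (11) shows that the sum in (10) is at most $C\Lambda_{b/2}(q)$, whatever $T$ is. If $b>1/2$, the sum is also at most
$$\sum_{2^j\le L}2^{j(1-b)/2}+L^{b/2}\sum_{2^j>L}2^{j(1/2-b)}\le C\Lambda_{b/2}(L).$$
The first bound and (9) prove the first assertion.

For the second, put $L_0=1+\log(1+R)$ and cover $(u_-,u_+]$ by the intervals
$$I_i=[u_-+2^{-i-1}u_+,\ u_-+2^{-i}u_+]\cap(0,u_+],\qquad i\ge0.$$
On $I_i$ we have $1/u_+\le\lambda\le2^{i+1}(1+R)/u_+$, by (1). So Lemma 3.7 applies with $w=2^{-i}u_+$, $L=(i+1)L_0$ and any sufficiently large $T$. It gives
$$\Omega(I_i)\le Ch_+^b\,2^{-ib/2}(i+1)\,\Lambda_{b/2}(q\wedge L_0).$$
Sum over $i$, using the continuity of $m$ at $u_-$, and apply (9). ∎

## 4 Extremal examples

Both examples use the same test map. Let $e_1,e_2,\dots$ be the coordinate vectors, and put $s_l=e_1+\dots+e_l$.

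**Lemma 4.1** *For $0<a\le1$ and an integer $k\ge1$, there is a map $\rho:\mathbb R^k\to\mathbb R^k$ with $\rho(0)=0$ and $\|\rho(y)-\rho(y')\|\le\|y-y'\|^a$ that has the following property. If random vectors $V_1,\dots,V_k$ satisfy $E\|V_l-s_l\|\le18^{-1/a}$, then*
$$\Big(\sum_{l=1}^k\{E\rho_l(V_l)\}^2\Big)^{1/2}\ge\frac1{18}\,k^{a/2}\Lambda_{a/2}(k).$$
*For $a=1$ the map is linear.*

**Proof** For $a<1$, take $\rho_l(y)=2^{-1/2}(1/2-\|y-s_l\|)_+^a$. At each point at most one coordinate is nonzero, which gives the Hölder bound. Also $\rho_l(s_l)\ge1/3$.

For $a=1$, take the matrix with entries $1/\{\pi(l-j+1/2)\}$. It is a section of the Toeplitz matrix of the unimodular function $ie^{-it/2}$ on $(0,2\pi)$, so its norm is at most $1$. Here $\rho_l(s_l)\ge\pi^{-1}\log(2l+1)$, which is at least $(1+\log k)/(2\pi)$ for $l\ge k/2$.

In both cases the vector $(\rho_l(s_l))_l$ has norm at least $k^{a/2}\Lambda_{a/2}(k)/9$. Replacing each $\rho_l(s_l)$ by $E\rho_l(V_l)$ changes this norm by at most $\sqrt k/18$. Since $\sqrt k\le k^{a/2}\Lambda_{a/2}(k)$, the lemma follows. ∎

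Below, any components beyond the first $k$ are set to zero and given the largest bandwidth.

### 4.1 Equally spaced bandwidths

**Proof of the lower bound in Theorem 3.2** First take $r=d^be_1$ and all bandwidths equal to $h$. By (5), the bias is at least
$$h^{b-2}\int d^2\,d\nu_{h^2}\ge h^b(1-2/D(h))\ge h^b/2.$$
This settles the case $b>1/2$. It also settles the case $D(h)<1/c_0$, for any fixed $c_0>0$.

Otherwise, put $k=q\wedge\lfloor c_0D(h)\rfloor$, $\delta=h/(2k)$, and $h_l=h/2+l\delta$ for $l\le k$. Consider the staircase curve
$$\gamma(t)=\big(\min\{1,(t-j+1)_+\}\big)_{j\le k},\qquad t\in\mathbb R.$$
It vanishes for $t\le0$, and it satisfies $\gamma(l)=s_l$ and $\|\gamma(t)-\gamma(t')\|^2\le|t-t'|$. With $\rho$ from Lemma 4.1 for $a=2b$, set
$$J(z)=\gamma\Big(\frac{d(z)-h/2}{\delta}\Big),\qquad r=\delta^b\rho\circ J.\tag{13}$$
Then $r$ satisfies (H3) and $r(x)=0$.

Let $Z_l\sim\nu_{h_l^2}$. By (5) and the monotonicity of $\lambda$,
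$$E\|J(Z_l)-s_l\|^2\le\frac{E(h_l-d(Z_l))}{\delta}\le\frac{2}{\delta h_l\lambda(h^2)}\le\frac{8k}{D(h)}\le8c_0.$$
For $c_0$ small enough, Lemma 4.1 gives
$$\|\bar r_H\|\ge\tfrac1{18}(h/2)^b\Lambda_b(k)\ge c\,h^b\Lambda_b(q\wedge D(h)).\qquad∎$$

**Remark 4.2** In (13), take instead $r=(h/2)^b\rho\circ J$ with $a=1/2$. For any $b$, this function satisfies $\|r(z)-r(x)\|\le d(z)^b$, and its bias is at least $ch^b\sqrt k$. So a Hölder condition at $x$ alone permits a loss of order $\sqrt{q\wedge D(h)}$, even when $b=1$.

**Proof of Corollary 3.4** Here constants may also depend on $\phi$. Apply (1) with $u=h^2$, $u_0=h^2/4$ and $u_1$ a large fixed multiple of $h^2$. This gives $D(h)\asymp h^{-\kappa}$, so the conditions of Theorem 3.2 hold for all small $h$ with one value of $A$.

(i) By (9) and (12), the bias is at most
$$C\sum_{j\ge0}t_j^b\Lambda_b(t_j^{-\kappa}),\qquad t_j=2^{-j}h_+.$$
This tends to zero when $b>\kappa(1/2-b)$, which is the stated condition. Apply Theorem 3.1.

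(ii) Here $b<1/2$. For each large $j$, let $r^{(j)}$ be the function (13) with $h=2^{-j}$. Place these functions in disjoint blocks of coordinates.

Given $z,z'$, let $\epsilon_j$ be the length of the overlap of $[2^{-j-1},2^{-j}]$ with the interval between $d(z)$ and $d(z')$. Then $\|r^{(j)}(z)-r^{(j)}(z')\|\le\epsilon_j^b$. At most two overlaps are partial, and the complete ones have distinct dyadic lengths. Hence
$$\sum_j\epsilon_j^{2b}\le C\|z-z'\|^{2b},$$
and a fixed multiple $r$ of the combined function satisfies (H3).

For every small dyadic $h$, this $r$ has bias at least $ch^{b-\kappa(1/2-b)}$ at some $H\in[h/2,h]^\infty$. Let $h_n$ decrease slowly enough through dyadic values, and apply Theorem 3.1. ∎

### 4.2 A smooth Gaussian covariate and a rough target curve

**Proof of Theorem 3.3(ii) and (iii)** For both choices of $x$, the sequence $x_j$ is nonincreasing and $jx_j$ is nondecreasing. Put
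$$p_i=\sum_{j<i}x_je_j,\qquad y_i=x-p_i,\qquad\tau_i=\|y_i\|^2.$$
Since $x_j\ge ix_i/j$ for $j\ge i$, we have $\tau_i\ge ix_i^2$.

*Step 1: the law $\nu_{\tau_i}$ is concentrated near $p_i$.* For $\epsilon\le1/2$,
$$P(\|\mathcal X\|\le\epsilon)\ge\exp\{-C\log^2(1/\epsilon)\}.$$
To see this, require $|\zeta_j|\le\epsilon/2$ for $j\le\lceil\log(4/\epsilon)\rceil$, and apply Markov's inequality to the remaining coordinates.

If $\|z-p_{i+1}\|\le cx_i^2$ with $c$ small, then $d(z)^2\le\tau_i-x_i^2/2$. The Cameron–Martin formula and symmetry therefore give
$$S(\tau_i)\ge\tfrac12x_i^2\exp\Big(-\tfrac12\sum_{j\le i}e^{2j}x_j^2\Big)P(\|\mathcal X\|\le cx_i^2).$$
Using $x_j\le ix_i/j$ for $j\le i$, and $x_i\ge x_1/i$, we obtain
$$-\log F(\tau_i)\le\log\frac{\tau_i}{S(\tau_i)}\le Ce^{2i}x_i^2.\tag{14}$$

Let $Z\sim\nu_{\tau_i}$. Its density with respect to $\mu$ is at most $\tau_i/S(\tau_i)$. The variable $\langle\mathcal X,y_i\rangle$ is centred normal with variance at most $2e^{-2i}x_i^2$. By Jensen's inequality, for $t>0$,
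$$t\,E\langle Z,y_i\rangle\le\log Ee^{t\langle Z,y_i\rangle}\le Ce^{2i}x_i^2+t^2e^{-2i}x_i^2.$$
Take $t=e^{2i}$. Since $\|Z-p_i\|^2=d(Z)^2-\tau_i+2\langle Z,y_i\rangle\le2\langle Z,y_i\rangle$, we get
$$E\|Z-p_i\|^2\le Cx_i^2.\tag{15}$$

*Step 2: a staircase among the points $p_i$.* Let $c_0\le1/4$ be small, and let $N\ge1/c_0$ be an integer. Put $k=q\wedge\lfloor c_0N\rfloor$ and $\delta^2=\tau_N/(4k)$. Then $x_N^2\le4c_0\delta^2\le\delta^2$. We can therefore choose successively $N=i_k<i_{k-1}<\dots<i_0$ with
$$\delta^2\le\tau_{i_l}-\tau_{i_{l-1}}\le2\delta^2.$$
All the $\tau_{i_l}$ lie in $[\tau_N/2,\tau_N]$.

The vectors $v_l=y_{i_l}-y_{i_{l-1}}$ are orthogonal and have norm at least $\delta$. So the affine map
$$J(z)=\big(\langle x-z,v_j\rangle/\|v_j\|^2\big)_{j\le k}$$
is $\delta^{-1}$-Lipschitz, with $J(x)=0$ and $J(p_{i_l})=s_l$.

Take $h_l=\sqrt{\tau_{i_l}}$ and $r=\delta^b\rho\circ J$, with $a=b$ in Lemma 4.1. Then (H3) holds. For $Z_l\sim\nu_{h_l^2}$, (15) gives
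$$E\|J(Z_l)-s_l\|\le Cx_N/\delta\le2C\sqrt{c_0}.$$
For $c_0$ small enough, Lemma 4.1 yields
$$\|\bar r_H-r(x)\|\ge c\,\tau_N^{b/2}\Lambda_{b/2}(q\wedge N),\qquad H\in[\sqrt{\tau_N}/2,\sqrt{\tau_N}]^q.\tag{16}$$

*Step 3: part (ii).* Here $1/N\le\tau_N\le2/N$, so $\tau_N/4\ge\tau_{8N}$. Take $N=\lfloor(\log\log n)/17\rfloor$ and $h_n=\sqrt{\tau_N}$. By (14),
$$-\log\phi(h_n/2)\le Ce^{16N}=o(\log n).$$
Thus $n\phi(h_n/2)\ge\sqrt n$ for large $n$, and (16) is the required bound.

*Step 4: part (iii).* Here $\tau_N\ge c/\log N$. Take $b=1$. The function $r$ of Step 2 is affine, and subtracting a constant makes it linear without changing the bias.

Let $H^{(N)}$ be the bandwidth vector of Step 2. It has finitely many distinct entries, so $r\mapsto\bar r_{H^{(N)}}-r(x)$ is a bounded linear map on the Banach space of bounded operators on $\ell_2$. By (16), its norm is at least $c\sqrt{\log N}$. The uniform boundedness principle gives one operator $r$ whose bias tends to infinity along a subsequence. ∎

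## 5 Conclusion

For the Epanechnikov kernel and a log-concave design satisfying the doubling condition, separate bandwidths in $[h/2,h]$ cost only a constant factor when $b>1/2$, however many responses there are. For $b\le1/2$ the cost grows with $q\wedge D(h)$, at the rate in Theorem 3.2.

The proof also bears on the difficulty of selecting many bandwidths, which Omar and Wang (2017) point out. In the setting of Theorem 3.2 with $b>1/2$, start the chain of Lemma 3.7 at level $j$, taking $T\ge2^j$. All bandwidths can then be rounded to a grid of $2^j$ values that depends only on $\phi$ and $h$. This changes $\bar r_H$ by at most $C_Ah^b2^{j(1/2-b)}$, so the size of the grid need not grow with $q$.

Our lower bounds concern the worst regression function and bandwidth vector, and we do not claim that cross-validation selects such vectors. For $b\le1/2$, the bounds of Theorem 3.3 are shown to match only when $q=O(\log\log n)$. Other kernels, non-Hilbertian norms and the correlation-weighted estimator MRC of Omar and Wang (2017) remain to be studied.
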